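\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,stmaryrd,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\wt}{wt}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\cev}[1]{\overleftarrow{#1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Reconstruction of multiple strings of arbitrary weights from prefix-suffix compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a multiset of $h$ binary strings of length $n$ is determined, up to reversal, by the compositions of its prefixes and suffixes. Yang and Chen answered this question for strings of equal weight and asked whether that restriction can be removed. We give necessary and sufficient conditions for arbitrary weights: their conditions must hold within each weight, and an explicit linear system must have no nonzero integer solution. The last condition is redundant if at most two weights occur. With three weights, deciding unique reconstruction is coNP-complete. For $k$ weights we decide it in time $(2k)^{2h}\poly(n,h)$, and under the exponential time hypothesis the dependence on $h$ cannot be made subexponential even for three weights. Finally, consider $h$ strings drawn independently and uniformly from those that are uniquely reconstructible on their own. With high probability they are jointly reconstructible if $h=o((n/\log n)^{1/4})$, and are not if $h/n^{1/4}\to\infty$.
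\end{abstract}

\section{Introduction}
Synthetic polymers are a candidate medium for archival storage. A binary string is written as a chain of two kinds of monomers and is read by a mass spectrometer, which breaks the chain and weighs the pieces. The mass of a piece reveals its composition, that is, its numbers of zeros and ones, but not their order. When several polymers are read together, it does not reveal which polymer the piece came from either.

Reconstruction of a string from the compositions of all its substrings was studied in \cite{acharya}, and codes for this model were designed in \cite{pattabiraman}. The authors of \cite{gabrys} considered the case where only prefixes and suffixes are observed, and constructed codes of rate approaching $1/h$ in which any $h$ distinct codewords can be recovered from their pooled compositions. Codes that tolerate errors in these compositions were given in \cite{chen}. For uncoded strings, the authors of \cite{ye} determined which single strings are uniquely reconstructible up to reversal.

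The closest work to ours is that of Yang and Chen \cite{yang}, who characterized the uniquely reconstructible multisets of strings of \emph{one common weight}. Their conditions compare the running weights of two strings at a time and can be checked in polynomial time. They asked for a characterization without the constant-weight assumption. To our knowledge, none has been given. The difficulty is that the compositions do not show the weight of the string to which a prefix belongs, so strings of different weights can trade compositions with each other.

In this paper, we remove the constant-weight assumption and determine how much of the simplicity of the conditions in \cite{yang} survives. Theorem~\ref{thm:main} characterizes unique reconstruction for arbitrary weights. It adds one condition, the absence of what we call an exchange, which is a nonzero integer solution to an explicit linear system. This condition holds automatically for two weights, where we therefore obtain a pairwise criterion. It also holds with high probability for $h=o((n/\log n)^{1/4})$ strings drawn independently and uniformly from the individually reconstructible ones, and the exponent $1/4$ is optimal for unique reconstruction in this model (Theorem~\ref{thm:random}).

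In the worst case, the new condition cannot be replaced by a simple one. Already for three weights, no criterion that inspects a bounded number of strings at a time is valid, and deciding unique reconstruction is coNP-complete (Theorem~\ref{thm:hard}). Thus, unless $\mathrm{P}=\mathrm{NP}$, two is the largest number of weights that admits a polynomial-time test. We complement this with a test for $k$ weights that runs in time $(2k)^{2h}\poly(n,h)$ (Theorem~\ref{thm:alg}).

Several ideas are borrowed. Cumulative weight functions, maximal intervals, and the construction of a solution by sorting come from \cite{yang}. Biasing the ends of a string to tell prefixes from suffixes appears in \cite{gabrys}. Our switching cycles are a form of the interchanges of Ryser \cite{ryser}. The jump in complexity from two to three weights resembles the jump from two to three X-ray directions in discrete tomography \cite{gardner}, and tomography of moving point sets is studied in \cite{alpers}. We do not use the results of \cite{gardner,alpers}.

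Section~\ref{sec:n} sets up notation, and Section~\ref{sec:cond} proves the characterization. Section~\ref{sec:three} treats three weights, Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:end} lists open problems. The result on random strings is proved in the Appendix.

\section{Notation and preliminaries}\label{sec:n}
Write $[n]=\{1,\ldots,n\}$ and $\llb n\rrb=\{0,\ldots,n\}$, and let $[a,b]$ denote an interval of integers. For $\bm t\in\{0,1\}^n$, we write $\wt(\bm t)$ for its number of ones, $\cev{\bm t}$ for its reversal, and $\bm t[l]$, $\bm t[-l]$ for its prefix and suffix of length $l$. The composition of $\bm t$ is $(n-\wt(\bm t),\wt(\bm t))$.

Throughout, $H$ is a multiset of $h$ binary strings of length $n$, and $M=M(H)$ is the multiset of the compositions of all their nonempty prefixes and suffixes. A multiset $U$ is \emph{compatible} with $M$ if $M(U)=M$. It is a \emph{reversal} of $H$ if it is obtained by reversing some of the strings of $H$. Let $\mathcal H$ be the set of compatible multisets, taken up to reversal. We call $H$ \emph{uniquely reconstructible} if $|\mathcal H|=1$.

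Let $W$ be the set of weights occurring in $H$. Let $H_w$ be the sub-multiset of strings of weight $w$, and put $h_w=|H_w|$. The compositions of length $n$ determine $W$ and all $h_w$.

\begin{defn}[\cite{yang}]
Pair the \emph{labels} $m\in[2h]$ by $(2j-1)^*=2j$ and $(2j)^*=2j-1$. A \emph{cumulative weight function} (CWF) is a family $f=(f_m)_{m\in[2h]}$ of functions on $\llb n\rrb$ such that $f_m(0)=0$, all increments of $f_m$ are $0$ or $1$, and
\[
f_m(l)+f_{m^*}(n-l)=w_m\quad(l\in\llb n\rrb),\qquad\text{where } w_m:=f_m(n).
\]
A \emph{maximal interval} between $f_{m_1}$ and $f_{m_2}$ is an inclusion-maximal nonempty interval on which they differ everywhere.
\end{defn}

Strings $\bm t_1,\ldots,\bm t_h$ induce the CWF $f_{2j-1}(l)=\wt(\bm t_j[l])$, $f_{2j}(l)=\wt(\bm t_j[-l])$. Every CWF $g$ is induced by a multiset $H_g$, and $g$ is a \emph{solution} to $M$ if $H_g$ is compatible with $M$. From now on, $f$ is the CWF induced by $H$. Then $g$ is a solution if and only if the multisets $\{g_m(l)\}_m$ and $\{f_m(l)\}_m$ agree for every $l$.

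We use the main theorem of \cite{yang} in the following form.

\begin{theorem}[\cite{yang}]\label{thm:yc}
Suppose $|W|=1$. Then $H$ is uniquely reconstructible if and only if there are at most two maximal intervals between $f_m$ and $f_{m^*}$ for every $m$, and at most one between $f_{m_1}$ and $f_{m_2}$ whenever $m_2\ne m_1^*$.
\end{theorem}

To handle several weights, we record the weights on both sides of a cut. The \emph{point} of label $m$ at level $l$ is
\[
(f_m(l),\,w_m-f_m(l))=(f_m(l),\,f_{m^*}(n-l)),
\]
and its \emph{next bit} is $f_m(l+1)-f_m(l)$. The multiset $M$ lists the first coordinates of the points and their second coordinates, but does not say how they are paired.

\begin{defn}
For integers $u,v$ and $\beta\in\{0,1\}$, let
\begin{align*}
N_f(l,u,v)&=|\{m\mid w_m=u+v+1,\ f_m(l)>u\}|, && l\in\llb n\rrb,\\
e^\beta_f(l,u,v)&=|\{m\mid w_m=u+\beta+v,\ f_m(l-1)=u,\ f_m(l)=u+\beta\}|, && l\in[n].
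\end{align*}
The triple $(l,u,v)$ is a \emph{cell} if $0\le u<l$, $0\le v<n-l$, and $u+v+1\in W$.
\end{defn}

Thus $e_f^\beta(l,u,v)$ counts the strings and reversed strings that have $\beta$ in position $l$, with $u$ ones before it and $v$ ones after it.

\begin{prop}\label{prop:N}
The following hold for the CWF $f$, and likewise for every solution to $M$.
\begin{enumerate}[label=(\roman*)]
\item $\sum_vN_f(l,u,v)=|\{m\mid f_m(l)>u\}|$.
\item $N_f(l,u,v)+N_f(n-l,v,u)=2h_{u+v+1}$.
\item $e_f^1(l,u,v)=N_f(l,u,v)-N_f(l-1,u,v)$ and $e_f^0(l,u,v)=N_f(l-1,u-1,v)-N_f(l,u,v-1)$.
\item $N_f(l,u,v)=2h_{u+v+1}$ if $u<0$ or $v\ge n-l$, and $N_f(l,u,v)=0$ if $u\ge l$ or $v<0$.
\end{enumerate}
\end{prop}
\begin{proof}
Item (i) is immediate. If $w_m=u+v+1$, then $f_{m^*}(n-l)>v$ is equivalent to $f_m(l)\le u$, which gives (ii). Item (iii) follows from the implications $f_m(l-1)>u\Rightarrow f_m(l)>u\Rightarrow f_m(l-1)>u-1$. Item (iv) follows from $\max\{0,w_m-n+l\}\le f_m(l)\le\min\{l,w_m\}$.
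\end{proof}

\begin{defn}\label{def:ex}
An \emph{exchange} of $f$ is a nonzero integer-valued function $z$ on $\llb n\rrb\times\mathbb Z^2$ that vanishes outside the cells and satisfies, for all admissible $l,u,v$,
\begin{gather}
\textstyle\sum_v z(l,u,v)=0,\qquad z(n-l,v,u)=-z(l,u,v),\label{eq:E1}\\
z(l-1,u,v)-z(l,u,v)\le e_f^1(l,u,v),\qquad z(l,u,v-1)-z(l-1,u-1,v)\le e_f^0(l,u,v).\label{eq:E2}
\end{gather}
\end{defn}

Exchanges may extend over many levels. The next notion involves only one.

\begin{defn}
A \emph{switching cycle} of $f$ at level $l<n/2$ consists of distinct integers $u_1,\ldots,u_r$ and distinct integers $v_1,\ldots,v_r$, where $r\ge2$, with the following property. For each $i$ modulo $r$, some label has point $(u_i,v_i)$ and next bit $1$, and some label has point $(u_i,v_{i+1})$ and next bit $0$.
\end{defn}

We will need a classical observation about arrays (see \cite{ryser}).

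\begin{lemma}\label{le:alt}
Let $y\colon\mathbb Z^2\to\mathbb Z$ be nonzero and finitely supported, with all row and column sums zero. Then there are $r\ge2$, distinct $u_1,\ldots,u_r$, and distinct $v_1,\ldots,v_r$ such that $y(u_i,v_i)<0<y(u_i,v_{i+1})$ for all $i$ modulo $r$.
\end{lemma}
\begin{proof}
Draw an arc from column $v$ to row $u$ if $y(u,v)<0$, and from row $u$ to column $v$ if $y(u,v)>0$. Every nonisolated vertex has an outgoing arc, so there is a simple directed cycle. Its length cannot be two.
\end{proof}

\section{Necessary and sufficient conditions for unique reconstruction}\label{sec:cond}
Our main result places no restriction on the weights.

\begin{theorem}\label{thm:main}
The multiset $H$ is uniquely reconstructible if and only if $f$ satisfies the following conditions:
\begin{enumerate}[label=(\roman*)]
\item For every $m$, there are at most two maximal intervals between $f_m$ and $f_{m^*}$.
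\item For all $m_1,m_2$ with $m_2\ne m_1^*$ and $w_{m_1}=w_{m_2}$, there is at most one maximal interval between $f_{m_1}$ and $f_{m_2}$.
\item There is no exchange of $f$.
\end{enumerate}
Condition (iii) holds whenever $f$ has no switching cycle. In particular, if $|W|\le2$, then (i) and (ii) alone are necessary and sufficient.
\end{theorem}

By Theorem~\ref{thm:yc}, conditions (i) and (ii) say exactly that every $H_w$ is uniquely reconstructible.

\subsection{Necessity}
We begin with an example. The multisets
\[
\{00010101,\ 11010100,\ 10010111\}\quad\text{and}\quad\{00101001,\ 11101000,\ 10101011\}
\]
have the same prefix-suffix compositions. The first has weights $3,4,5$, and each of its strings has just one maximal interval with its reversal. So it satisfies (i) and (ii) without being uniquely reconstructible. What happens here is that the strings trade compositions of lengths $3$ and $5$ across weights. The next lemma shows that every exchange describes a trade of this kind. Its proof uses the sorting idea of \cite[Algorithm 1]{yang}.

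\begin{lemma}\label{le:real}
If $z=0$ or $z$ is an exchange of $f$, then there is a solution $g$ to $M$ with $N_g=N_f+z$. It can be computed from the array $N_f+z$ in polynomial time.
\end{lemma}
\begin{proof}
Fix $w\in W$. Put $r=2h_w$ and $F(l,u)=(N_f+z)(l,u,w-1-u)$. Proposition~\ref{prop:N}(iii) and \eqref{eq:E2} give
\begin{equation}\label{eq:inter}
F(l-1,u)\le F(l,u)\le F(l-1,u-1),\qquad l\in[n].
\end{equation}
Since $z$ vanishes outside the cells, $F(l,u)=r$ for $u<\max\{0,w-n+l\}$, and $F(l,u)=0$ for $u\ge\min\{l,w\}$. Together with \eqref{eq:inter}, this shows that $F(l,\cdot)$ is nonincreasing and goes from $r$ to $0$. Hence, for $i\in[r]$, we may define an integer $g_{w,i}(l)$ by
\[
g_{w,i}(l)>u\iff F(l,u)\ge i.
\]
Then $g_{w,i}(0)=0$ and $g_{w,i}(n)=w$. By \eqref{eq:inter}, the increments of $g_{w,i}$ are $0$ or $1$.

Proposition~\ref{prop:N}(ii) and \eqref{eq:E1} give $F(n-l,w-1-u)=r-F(l,u)$. Therefore,
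\[
g_{w,r+1-i}(n-l)\ge w-u\iff F(l,u)<i\iff g_{w,i}(l)\le u,
\]
that is, $g_{w,i}(l)+g_{w,r+1-i}(n-l)=w$. As $r$ is even, the map $i\mapsto r+1-i$ pairs up these functions. Doing this for all $w\in W$ yields a CWF $g$ with $N_g=N_f+z$. By Proposition~\ref{prop:N}(i) and \eqref{eq:E1}, the number of labels with $g_m(l)>u$ equals the number with $f_m(l)>u$ for all $l,u$. So $g$ is a solution.
\end{proof}

Reversing strings does not change $N_f$. Hence, if (iii) fails, Lemma~\ref{le:real} gives a compatible multiset that is not a reversal of $H$. If (i) or (ii) fails, then some $H_w$ can be replaced by a multiset that has the same compositions and is not a reversal of $H_w$. This proves necessity.

\subsection{Sufficiency}
\begin{lemma}\label{le:diff}
If $g$ is a solution to $M$, then $N_g-N_f$ is either zero or an exchange of $f$.
\end{lemma}
\begin{proof}
Let $z=N_g-N_f$. It vanishes outside the cells by Proposition~\ref{prop:N}(iv), and it satisfies \eqref{eq:E1} by items (i) and (ii) of that proposition. By item (iii), the inequalities \eqref{eq:E2} are equivalent to $e_g^1\ge0$ and $e_g^0\ge0$.
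\end{proof}

Suppose the three conditions hold, and let $g$ be a solution. Then $N_g=N_f$ by Lemma~\ref{le:diff}. The array $N_f$ determines the multiset $\{f_m(l)\mid w_m=w\}$ for all $l$ and $w$. So the strings of weight $w$ in $H_g$ are compatible with $M(H_w)$, and by Theorem~\ref{thm:yc} they form a reversal of $H_w$. This proves sufficiency.

The last two assertions of Theorem~\ref{thm:main} follow from the next lemma.

\begin{lemma}\label{le:cycle}
If $f$ has an exchange, then it has a switching cycle. The labels of any switching cycle have at least three distinct weights.
\end{lemma}
\begin{proof}
Let $z$ be an exchange, and let $l+1$ be the lowest level on which $z$ is nonzero. There are no cells at level $0$, so $l\ge0$, and $l+1\le n/2$ by \eqref{eq:E1}. Also by \eqref{eq:E1}, the array $z(l+1,\cdot,\cdot)$ has zero row and column sums. Since $z$ vanishes at level $l$, \eqref{eq:E2} gives
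\[
-e_f^1(l+1,u,v)\le z(l+1,u,v)\le e_f^0(l+1,u,v+1).
\]
Thus a negative entry at $(u,v)$ requires a label with point $(u,v+1)$ at level $l$ and next bit $1$. A positive entry requires a label with the same point and next bit $0$. Lemma~\ref{le:alt} now gives a switching cycle.

The weight of a label is the sum of the coordinates of its point. Consecutive points of a switching cycle differ in exactly one coordinate, so their weights differ. If only two weights $w\ne w'$ occurred, they would alternate, say $u_i+v_i=w$ and $u_i+v_{i+1}=w'$ for all $i$. Summing over $i$ would give $w=w'$.
\end{proof}

\subsection{Random strings}
Switching cycles are rare unless there are many strings. Let $\mathcal U_n$ be the set of strings of length $n$ that are uniquely reconstructible on their own. These are the strings that satisfy condition (i); they were first described in \cite{ye}.

\begin{theorem}\label{thm:random}
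Let $H$ consist of $h=h(n)$ independent uniform samples from $\mathcal U_n$, and let $n\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $h=o((n/\log n)^{1/4})$, then with probability tending to $1$ the strings have distinct weights, $f$ has no switching cycle, and $H$ is uniquely reconstructible.
\item If $h/n^{1/4}\to\infty$, then the probability that $H$ is uniquely reconstructible tends to $0$.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix.

\section{Strings of three weights}\label{sec:three}
The example in Section~\ref{sec:cond} does not depend on any arithmetic relation among its weights. It extends to all triples of weights that are not too spread out.

\begin{prop}\label{prop:triple}
Let $\omega_1<\omega_2<\omega_3$ be integers with $\omega_3+2\le\omega_1+\omega_2$ and $\omega_2+\omega_3+2\le n+\omega_1$. Then there are three strings of length $n$ with these weights that satisfy conditions (i) and (ii) of Theorem~\ref{thm:main} but are not uniquely reconstructible as a multiset.
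\end{prop}
\begin{proof}
Put $\Delta=\omega_3-\omega_1\ge2$, $u_i=\omega_3-\omega_i$, and $\bm x_i=1^{u_i}0^{\Delta-u_i}$. The hypotheses say that $\mu=\omega_1+\omega_2-\omega_3-2$ lies in $[0,n-2\Delta-4]$. Let $\bm y_{ij}$ have length $n-2\Delta-4$ and weight $\mu$, with all its ones at the start if $u_i>u_j$ and at the end otherwise. For $(i,j)\in\{(3,2),(2,1),(1,3)\}$, define
\[
\bm t_{ij}=\bm x_i\,01\,\bm y_{ij}\,01\,\cev{\bm x_j},\qquad \bm t'_{ij}=\bm x_i\,10\,\bm y_{ij}\,10\,\cev{\bm x_j}.
\]
Both have weight $\omega_1+\omega_2+\omega_3-\omega_i-\omega_j$, so each $\omega_i$ occurs once and (ii) is vacuous. The difference between the prefix and suffix weights of $\bm t_{ij}$ moves monotonically from $0$ to $u_i-u_j$, dips by one at length $\Delta+1$, returns to $u_i-u_j$, and then comes no closer to zero up to the midpoint. Since $u_i-u_j$ is negative or at least $2$, condition (i) holds.

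The prefix and suffix weights of $\bm t_{ij}$ and $\bm t'_{ij}$ differ only at lengths $\Delta+1$ and $n-\Delta-1$. At the first length they are $(u_i,u_j+1)$ and $(u_i+1,u_j)$, respectively. At the second they are $(u_i+\mu+1,u_j+\mu+2)$ and $(u_i+\mu+2,u_j+\mu+1)$. Each of $i$ and $j$ runs through $[3]$, so the two triples have the same compositions. Finally, $\bm t'_{ij}$ is neither $\bm t_{ij}$ nor its reversal, because $\bm x_i\ne\bm x_j$.
\end{proof}

One might hope to repair conditions (i) and (ii) by excluding a few more small configurations. The next theorem rules this out.

\begin{theorem}\label{thm:hard}
\begin{enumerate}[label=(\alph*)]
\item For every $s\ge1$, there is a multiset of $4s+2$ strings of a common length, with at most three weights, that is not uniquely reconstructible although every proper sub-multiset is.
\item Deciding whether a given $H$ is uniquely reconstructible is coNP-complete. This remains true if $W\subset\{w,w+4,w+10\}$ for some $w$ and conditions (i) and (ii) of Theorem~\ref{thm:main} hold.
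\item Under the exponential time hypothesis, the restricted problem in (b) cannot be solved in time $2^{o(h)}\poly(n)$.
\end{enumerate}
\end{theorem}

The proof encodes a process on the edges of a graph, with one string for each edge.

\subsection{From graphs to strings}
Let $G$ be a simple bipartite graph with black and white vertices. Let $\lambda\colon V(G)\to\llb\Lambda\rrb$ be such that its values at distinct vertices of the same color differ by at least $2$.

\begin{defn}
A \emph{schedule} is a sequence of $T$ instructions, each of the form $(V_\tau,+)$ or $(V_\tau,-)$ with $V_\tau\subset V(G)$. A \emph{run} is a sequence $R=(R_0,\ldots,R_T)$ of edge sets with $R_0=R_T=\emptyset$ that obeys the instructions as follows. For $(V_\tau,+)$, the set $R_\tau$ arises from $R_{\tau-1}$ by adding a perfect matching of $G[V_\tau]$ that is disjoint from $R_{\tau-1}$. For $(V_\tau,-)$, it arises by removing a perfect matching of $G[V_\tau]$ that is contained in $R_{\tau-1}$.
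\end{defn}

The degree of each vertex in $R_\tau$ depends only on the schedule. Let $\gamma_\tau$ be the number of minus instructions among the first $\tau$. Put $B=2\Lambda+T$ and $K=B+1$. Fix a run $R$ and an edge $e=\{b,c\}$ with $b$ black. Let $\bm x_e\in\{0,1\}^T$ be the string with $\wt(\bm x_e[\tau])=\gamma_\tau+\ind\{e\in R_\tau\}$ for all $\tau$; these numbers do increase in steps of $0$ or $1$. Define
\[
\bm y_e=1^{\lambda(b)}0^{\Lambda-\lambda(b)}\ \bm x_e\ 0^{\lambda(c)}1^{\Lambda-\lambda(c)},\qquad \bm t_e=1^K\bm y_e0^K,\qquad H_R=\{\bm t_e\mid e\in E(G)\}.
\]
Note that
\begin{equation}\label{eq:wt}
\wt(\bm y_e)=\Lambda+\gamma_T+\lambda(b)-\lambda(c).
\end{equation}

\begin{lemma}\label{le:embed}
Let $R$ be a run. The map $R'\mapsto H_{R'}$ is a bijection from the runs of the schedule to the multisets compatible with $M(H_R)$, taken up to reversal.
\end{lemma}
\begin{proof}
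For $\tau\in\llb T\rrb$, the prefix of $\bm y_e$ of length $\Lambda+\tau$ and the complementary suffix have weights
\begin{equation}\label{eq:cut}
\lambda(b)+\gamma_\tau+\ind\{e\in R_\tau\}\quad\text{and}\quad \Lambda-\lambda(c)+\gamma_T-\gamma_\tau-\ind\{e\in R_\tau\}.
\end{equation}
As $e$ varies, the resulting multisets depend only on the degrees in $R_\tau$. At all other cuts, the weights do not depend on the run. So all $H_{R'}$ have the same compositions. Each $\bm t_e$ starts with $1$, ends with $0$, and identifies $e$. Hence different runs give multisets that are not reversals of each other.

Now let $U$ be compatible with $M(H_R)$. We show in four steps that, up to reversal, $U$ comes from a run.

\emph{Step 1: orientation.} The compositions of length $K$ show that each string of $U$ starts and ends with $1^K$ or $0^K$. Its weight lies in $[K,K+B]$, so exactly one of its ends is $1^K$. After reversals, all strings of $U$ have the form $1^K\bm y0^K$. For $j\in\llb B\rrb$, prefixes of length $K+j$ have weight at least $K$, whereas suffixes of that length have weight less than $K$. Therefore, at each length, the inner strings $\bm y$ have the same multiset of prefix weights as the $\bm y_e$, and the same multiset of suffix weights.

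\emph{Step 2: the form of $\bm y$.} The number of inner strings with $\wt(\bm y[j-1])=u$ and a one in position $j$ is
\[
|\{\bm y\mid\wt(\bm y[j])>u\}|-|\{\bm y\mid\wt(\bm y[j-1])>u\}|.
\]
So this number, and hence also the number with a zero in position $j$, is the same as for the $\bm y_e$. In particular, every step of the running weight of $\bm y$ is a step of some $\bm y_e$. The same holds for suffixes.

Within the first $\Lambda$ positions, no $\bm y_e$ has a one after a zero. It follows that $\bm y$ starts with $1^{\lambda(b)}0^{\Lambda-\lambda(b)}$ for a black vertex $b$. Likewise it ends with $0^{\lambda(c)}1^{\Lambda-\lambda(c)}$ for a white vertex $c$. The sets $\lambda(b)+\{0,1\}$ are disjoint for different $b$. Thus \eqref{eq:cut} and induction on $\tau$ give
\[
\wt(\bm y[\Lambda+\tau])=\lambda(b)+\gamma_\tau+s_\tau(\bm y),\qquad s_\tau(\bm y)\in\{0,1\},
\]
with $s_0(\bm y)=0$. Also $s_T(\bm y)=0$, since $R_T=\emptyset$. So $\bm y$ satisfies \eqref{eq:wt}.

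\emph{Step 3: the pairs $\{b,c\}$.} For $j\in\llb\Lambda\rrb$, the suffix weights at length $B-j$ determine $Q_j(\zeta)=\sum_{\bm y}\zeta^{\wt(\bm y)-\min\{j,\lambda(b)\}}$. For $j<\Lambda$,
\[
Q_j(\zeta)-Q_{j+1}(\zeta)=\zeta^{-j}(1-\zeta^{-1})\sum_{\bm y:\,\lambda(b)>j}\zeta^{\wt(\bm y)}.
\]
These identities and $Q_0$ determine the multiset of pairs $(\lambda(b),\wt(\bm y))$, which is therefore the same as for the $\bm y_e$. By \eqref{eq:wt}, the pairs $\{b,c\}$ are exactly the edges of $G$, each occurring once.

\emph{Step 4: the run.} Let $R'_\tau$ be the set of edges whose string has $s_\tau=1$. By \eqref{eq:cut} and the spacing of $\lambda$, the prefix weights show that $R'_\tau$ and $R_\tau$ have the same degree at each black vertex. The suffix weights show the same at each white vertex. Since the $\bm y$ are binary, $R'_{\tau-1}\subset R'_\tau$ at a plus instruction and $R'_\tau\subset R'_{\tau-1}$ at a minus instruction. The edges that change thus have degree one on $V_\tau$ and zero elsewhere. So $R'$ is a run, and $U=H_{R'}$.
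\end{proof}

\begin{lemma}\label{le:forest}
If $G'\subset G$ is a forest, then $\{\bm t_e\mid e\in E(G')\}$ is uniquely reconstructible. In particular, $H_R$ satisfies conditions (i) and (ii) of Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Replace $V_\tau$ by the set of endpoints of the edges of $G'$ that change at step $\tau$. The restriction of $R$ to $G'$ is a run of this schedule on $G'$. It is the only one, since a forest has at most one perfect matching. Now apply Lemma~\ref{le:embed}. For the second assertion, \eqref{eq:wt} shows that the edges whose strings have a given weight form a matching.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
Consider the brick wall with vertices $(i,j)$, where $i\ge0$ and $0\le j\le3$. A vertex is black if $i+j$ is even. The edges are all pairs $\{(i,j),(i+1,j)\}$, together with the pairs $\{(i,j),(i,j+1)\}$ for which $i+j$ is even. Put $\lambda(i,j)=5i+j$. This map is injective and is even exactly on the black vertices, so it has the required spacing. On every edge, $\lambda(b)-\lambda(c)\in\{-5,-1,5\}$. By \eqref{eq:wt}, any finite subgraph of the wall gives strings with weights in a set $\{w,w+4,w+10\}$.

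For (a), let $G$ be the cycle formed by rows $0$ and $1$ between columns $0$ and $2s$ and the two vertical edges at the ends. It has $4s+2$ edges. The schedule $(V(G),+),(V(G),-)$ has two runs, and every proper subgraph is a forest. Lemmas~\ref{le:embed} and~\ref{le:forest} give the claim.

For (b), the problem is in coNP, since a compatible multiset that is not a reversal of $H$ certifies nonuniqueness. For hardness we use exact satisfiability: given nonempty sets $S_1,\ldots,S_q$ with union $[p]$, decide whether some $x\in\{0,1\}^p$ has exactly one $1$ in each $S_i$. This problem is NP-complete \cite{schaefer}. We recall a standard linear-size reduction from 3-SAT. Take one element for each literal and the set $\{a,\bar a\}$ for each variable. For each clause $a\vee b\vee c$, take the sets $\{\bar a,\alpha_1,\alpha_2\}$, $\{b,\alpha_2,\alpha_3\}$, $\{\bar c,\alpha_3,\alpha_4\}$, with four new elements.

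\emph{The graph.} For $j\in\llb p\rrb$ put $i=4j+2$. Let $C_j$ be the hexagon on the vertices $\{i-1,i,i+1\}\times\{1,2\}$. Let the \emph{rung} $P_j$ be the path
\[
(i,0),\ (i,1),\ (i+1,1),\ (i+1,2),\ (i,2),\ (i,3),
\]
whose edges we call $\rho_1,\ldots,\rho_5$ in this order. Let $G$ be the union of all hexagons, all rungs, and rows $0$ and $3$ between columns $2$ and $4p+2$. It has $16p+8$ edges, and its hexagons are vertex-disjoint. One perfect matching of $C_j$ contains $\rho_2,\rho_4$ and not $\rho_3$; it represents $x_j=1$. The other contains $\rho_3$ and neither $\rho_2$ nor $\rho_4$; it represents $x_j=0$.

\emph{The tests.} For a nonempty $S\subset\llb p\rrb$, let $V_S$ consist of the vertices of the two rows and of the rungs $P_j$ with $j\in S$. Then $G[V_S]$ is the union of these rows and rungs. A perfect matching of it meets each of these rungs in $\{\rho_1,\rho_3,\rho_5\}$ or in $\{\rho_2,\rho_4\}$. Call the rung \emph{open} in the first case. Row $0$ has one more black vertex than white vertices, and rungs meet it only in black vertices. So exactly one rung is open. Conversely, deleting the ends of any one rung splits the rows into paths with even numbers of vertices. Hence, for each $j\in S$, there is exactly one perfect matching with $P_j$ open.

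Suppose the current edge set consists of hexagon matchings representing $(x_0,\ldots,x_p)$. The matching with $P_j$ open is disjoint from it if and only if $x_j=1$ and $x_{j'}=0$ for all $j'\in S\setminus\{j\}$. So $(V_S,+)$ can be carried out if and only if exactly one $j\in S$ has $x_j=1$, and then in only one way. A subsequent $(V_S,-)$ must remove the same matching, since no other rung has its edge $\rho_1$ present.

\emph{The schedule.} First apply $(V(C_j),+)$ for each $j\in\llb p\rrb$. Next apply $(V_S,+),(V_S,-)$ for $S=S_i\cup\{0\}$, $i=1,\ldots,q$. Finally apply $(V(C_j),-)$ for each $j$, which leaves no choice. The runs correspond bijectively to the vectors $(x_0,\ldots,x_p)$ with exactly one $1$ in each $S_i\cup\{0\}$. These are $(1,0,\ldots,0)$ and the vectors $(0,x)$ with $x$ a solution of the given instance.

Let $R$ be the run of $(1,0,\ldots,0)$. The multiset $H_R$ is computable in polynomial time, and it satisfies (i) and (ii) by Lemma~\ref{le:forest}. By Lemma~\ref{le:embed}, it is uniquely reconstructible if and only if the instance has no solution. This proves (b).

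For (c), note that $h=16p+8$ is linear in the number of variables and clauses of the 3-SAT formula, and $n$ is polynomial in it. Under the exponential time hypothesis, 3-SAT cannot be solved in time subexponential in that number \cite{ipz}. \hfill$\square$

\section{Reconstruction algorithms}\label{sec:alg}
Both algorithms take $M$ as input, where $M=M(H)$ for an unknown $H$. Let $\Pi_l$ be the multiset of points of $f$ at level $l$. We have $\Pi_0=\{(0,w_m)\}_m$, which is known from $M$. Moreover, $\Pi_{n-l}=\Pi_l^{\top}$, where $\top$ swaps the two coordinates. The sequence $\Pi_0,\ldots,\Pi_n$ and the array $N_f$ determine each other.

\subsection{An algorithm for multisets without switching cycles}
\begin{prop}
If $f$ has no switching cycle, then from $M$ one can compute all $M(H_w)$, find a compatible multiset, and decide unique reconstructibility in polynomial time. In particular, this holds whenever $|W|\le2$.
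\end{prop}
\begin{proof}
Suppose $\Pi_l$ is known and $l<n/2$. Let $c(u,v)$ be the number of labels with point $(u,v)$ and next bit $1$. These numbers determine $\Pi_{l+1}$. They lie between $0$ and the multiplicity of $(u,v)$ in $\Pi_l$, and
\begin{align*}
\textstyle\sum_vc(u,v)&=|\{m\mid f_m(l+1)>u\}|-|\{m\mid f_m(l)>u\}|,\\
\textstyle\sum_uc(u,v)&=|\{m\mid f_m(n-l)\ge v\}|-|\{m\mid f_m(n-l-1)\ge v\}|.
\end{align*}
The right-hand sides are known from $M$, so a maximum flow computation finds an integer array $c'$ with these bounds and sums. Where $c'<c$, some label has next bit $1$. Where $c'>c$, some label has next bit $0$. If $c'\ne c$, then Lemma~\ref{le:alt} applied to $c'-c$ gives a switching cycle. Hence $c'=c$.

We thus obtain $N_f$ level by level. It determines all $M(H_w)$, and Lemma~\ref{le:real} turns it into a solution $g$ with $N_g=N_f$. Since $f$ has no exchange, it remains to test conditions (i) and (ii) on $g$.
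\end{proof}

\subsection{An algorithm for arbitrary multisets}
\begin{theorem}\label{thm:alg}
Let $k=|W|$. From $M$ one can find a compatible multiset and decide unique reconstructibility in time $(2k)^{2h}\poly(n,h)$.
\end{theorem}
\begin{proof}
A \emph{configuration} at level $l$ is a multiset of $2h$ points whose first coordinates, second coordinates, and coordinate sums form the multisets $\{f_m(l)\}$, $\{f_m(n-l)\}$, and $\{w_m\}$, respectively. These multisets are known from $M$. A configuration is specified by attaching an element of $W$ to each first coordinate, so there are at most $k^{2h}$ per level. A \emph{successor} of a configuration is obtained by moving some of its points from $(u,v)$ to $(u+1,v-1)$. There are at most $2^{2h}$ successors. A \emph{chain} is a sequence $\Pi'_0,\ldots,\Pi'_n$ of configurations at the respective levels, each a successor of the previous one, with $\Pi'_{n-l}=(\Pi'_l)^\top$.

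For a chain, let $N'(l,u,v)$ count the points of $\Pi'_l$ with sum $u+v+1$ and first coordinate greater than $u$. This array determines the chain. The arguments for Proposition~\ref{prop:N} and Lemma~\ref{le:diff} apply to it and show that $N'-N_f$ is zero or an exchange. Conversely, by Lemma~\ref{le:real}, every exchange arises in this way from the points of a solution. Thus condition (iii) holds if and only if there is exactly one chain.

If $\Pi''$ is a successor of $\Pi'$, then $(\Pi')^\top$ is a successor of $(\Pi'')^\top$. So chains correspond to successor paths from level $0$ to level $\lfloor n/2\rfloor$ whose last configuration $\Pi'$ satisfies $(\Pi')^\top=\Pi'$ for even $n$, or has $(\Pi')^\top$ as a successor for odd $n$. Dynamic programming counts these paths and finds one in the stated time. Lemma~\ref{le:real} turns that path into a solution $g$. We then apply Theorem~\ref{thm:main} to $H_g$, testing (i) and (ii) directly.
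\end{proof}

For a fixed bound $k\ge3$ on the number of weights, the running time is $2^{O(h)}\poly(n)$. By Theorem~\ref{thm:hard}(c), this is optimal up to the constant in the exponent under the exponential time hypothesis.

\section{Concluding remarks}\label{sec:end}
We have characterized unique reconstruction from prefix-suffix compositions for strings of arbitrary weights. The conditions reduce to pairwise comparisons for two weights and are coNP-complete to check for three.

Some questions remain. Our reduction uses the weights $w,w+4,w+10$. Three consecutive weights already admit exchanges by Proposition~\ref{prop:triple}, but we do not know the complexity of that case. Theorem~\ref{thm:random} leaves a gap of a factor $(\log n)^{1/4}$ between its two ranges. It would also be interesting to treat larger alphabets and erroneous compositions.

\appendix[Proof of Theorem~\ref{thm:random}]
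Below, $n$ is large, and $c,C$ are positive absolute constants that may change from line to line. We write $\mathbb P$ and $\mathbb E$ for independent uniform strings in $\{0,1\}^n$, and $\mathbb P_{\mathcal U}$ for independent uniform strings in $\mathcal U_n$. The \emph{outer $a$ bits} of a string are its first $a$ and last $a$ bits.

\subsection{Random walk estimates}
Put $\nu=\lfloor n/2\rfloor$ and $D_l=\wt(\bm t[l])-\wt(\bm t[-l])$. Call an interval $J\subset\llb\nu\rrb$ \emph{calm} if $\{l\in J\mid D_l\ne0\}$ is empty or an interval. Subintervals of calm intervals are calm. Since $D_{n-l}=D_l$, Theorem~\ref{thm:yc} shows that $\bm t\in\mathcal U_n$ if and only if $\llb\nu\rrb$ is calm.

Under $\mathbb P$, the sequence $(D_l)_{l\le\nu}$ is distributed as half of a simple random walk observed at even times. By the standard ballot estimates \cite[Ch.~III]{feller}, it stays positive on $[\nu]$ with probability at least $c/\sqrt n$. Started from $d\ne0$, it avoids zero for $j$ steps with probability at most $C|d|/\sqrt{j+1}$. We deduce that
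\begin{gather}
\mathbb P\bigl([a,a+j]\text{ is calm}\mid\text{outer $a$ bits}\bigr)\le C(1+|D_a|)/\sqrt{j+1},\label{eq:W1}\\
c/\sqrt n\le\mathbb P(\bm t\in\mathcal U_n)\le C/\sqrt n,\label{eq:W2}\\
\mathbb E\bigl[|D_a|\,\ind\{\llb a\rrb\text{ is calm}\}\bigr]\le1.\label{eq:W3}
\end{gather}
For \eqref{eq:W1}, the interval is not calm if the walk hits zero, leaves it, returns, and leaves again, each within $j/4$ further steps. A union bound over the four stages gives the estimate. The upper bound in \eqref{eq:W2} is the case $a=0$, and the lower bound comes from the walks that stay positive. For \eqref{eq:W3}, only walks that are still in their first excursion at time $a$ contribute. During that excursion, $|D_l|$ is a martingale started at $1$ and stopped at $0$.

Keep only the constraint that $\llb\lfloor n/8\rfloor\rrb$ is calm, and use the randomness of the other bits. Then \eqref{eq:W1} and \eqref{eq:W2} give
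\begin{equation}\label{eq:W4}
\mathbb P_{\mathcal U}(\wt(\bm t)=\omega)\le C/\sqrt n\quad\text{for every }\omega.
\end{equation}

We will also use the following elementary fact. Attach independent integer random variables, with all point probabilities at most $\delta$, to the vertices of a multigraph. Suppose each edge prescribes the difference of the variables at its ends. Then all prescriptions hold with probability at most $\delta^{\varrho}$, where the \emph{rank} $\varrho$ is the number of edges in a maximal spanning forest.

\subsection{Proof of part (a)}
By \eqref{eq:W4}, two strings have equal weight with probability $O(h^2/\sqrt n)=o(1)$. Condition (i) always holds, and (ii) is vacuous for distinct weights. By Theorem~\ref{thm:main}, it suffices to exclude switching cycles.

Fix $l<n/2$, and let $(X_m,Y_m)$ be the point of label $m$ at level $l$. Then $Y_m=X_{m^*}+\mu_j$, where $\mu_j$ is the weight of the middle $n-2l$ bits of the string $\bm t_j$ to which $m$ belongs. A switching cycle with $r=2$ gives four distinct labels with
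\[
Y_{m_1}=Y_{m_2},\quad X_{m_2}=X_{m_3},\quad Y_{m_3}=Y_{m_4},\quad X_{m_4}=X_{m_1}.
\]
One with $r\ge3$ gives six distinct labels with
\[
Y_{m_1}=Y_{m_2},\quad X_{m_2}=X_{m_3},\quad Y_{m_3}=Y_{m_4},\quad X_{m_4}=X_{m_5},\quad Y_{m_5}=Y_{m_6}.
\]
The two labels in each equality have different weights, so they belong to different strings. The number $s$ of strings involved satisfies $3\le s\le6$; for four labels, this uses Lemma~\ref{le:cycle}. Call a choice of four or six labels with these properties a \emph{pattern}. There are $O(h^s)$ patterns on $s$ strings. Fix one, and let $\mathcal A_l$ be the event that its equalities hold at level $l$. We claim that
\begin{equation}\label{eq:claim}
\sum_{l<n/2}\mathbb P_{\mathcal U}(\mathcal A_l)\le Cn^{-\lceil s/2\rceil/2}\log n.
\end{equation}
Given this, a switching cycle exists with probability $O(h^4n^{-1}\log n+h^6n^{-3/2}\log n)=o(1)$, as required.

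\emph{Levels $l\le n/4$.} Put $a=\lfloor l/2\rfloor$, $a'=\lfloor3n/8\rfloor$, and $L=\sqrt{l+1}$. By \eqref{eq:W2},
\[
\mathbb P_{\mathcal U}(\mathcal A_l)\le Cn^{s/2}\,\mathbb P\bigl(\mathcal A_l,\text{ and $\llb a\rrb$, $[l,a']$ are calm in all $s$ strings}\bigr).
\]
We integrate from the middle of the strings outward.

Given the outer $a'$ bits, the $\mu_j$ are independent with point probabilities at most $C/\sqrt n$. The $Y$-equalities prescribe differences of the $\mu_j$ along a multigraph on the $s$ strings that has no loops and no isolated vertices. Its rank is at least $\lceil s/2\rceil$, so these equalities contribute a factor $Cn^{-\lceil s/2\rceil/2}$.

Next, given the outer $l$ bits, \eqref{eq:W1} shows that calmness of $[l,a']$ contributes $C(1+|D_l|)/\sqrt n$ for each string. This cancels the factor $n^{s/2}$. For a string with labels $m,m^*$, write $D_l=D_a+\xi_m-\xi_{m^*}$, where $\xi_m=f_m(l)-f_m(a)-(l-a)/2$. Then
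\[
1+|D_l|\le(L+|D_a|)(1+|\xi_m|/L)(1+|\xi_{m^*}|/L).
\]
The $\xi_m$ are independent centered binomial variables, independent of the outer $a$ bits. The measure $(1+|x|/L)\,\mathbb P(\xi_m=x)$ has total mass at most $2$ and point masses at most $C/L$. The two $X$-equalities involve four distinct labels. So, given the outer $a$ bits, integrating over the $\xi_m$ contributes $C/L^2$.

Finally, $\mathbb E[(L+|D_a|)\ind\{\llb a\rrb\text{ is calm}\}]\le C$ for each string, by \eqref{eq:W1} and \eqref{eq:W3}. Hence
\[
\mathbb P_{\mathcal U}(\mathcal A_l)\le Cn^{-\lceil s/2\rceil/2}/(l+1),
\]
and the sum over $l\le n/4$ is within the bound \eqref{eq:claim}.

\emph{Levels $n/4<l<n/2$.} Put $a=\lfloor n/8\rfloor$ and keep only the constraint that $\llb a\rrb$ is calm. By \eqref{eq:W1} and \eqref{eq:W2}, $\mathbb P_{\mathcal U}(\mathcal A_l)$ is at most $C$ times the largest conditional $\mathbb P$-probability of $\mathcal A_l$ given the outer $a$ bits. Under this conditioning, all $X_m$ and $\mu_j$ are independent. Their point probabilities are at most $C/\sqrt n$ and $C/\sqrt{n-2l}$, respectively.

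Form a multigraph $\Gamma$ on the labels. It has an edge $\{m,m'\}$ for each equality $X_m=X_{m'}$, and an edge $\{m^*,(m')^*\}$ for each equality $Y_m=Y_{m'}$. Given the $\mu_j$, each edge prescribes a difference of two $X$-variables. The edges of each type form a matching, so the cycles of $\Gamma$ are disjoint and alternate between the types. If $m$ lies on a cycle, then both $m$ and $m^*$ belong to the pattern. A cycle therefore requires two different strings that each supply two labels. This is impossible for a four-label pattern, and it forces $s\le4$ for a six-label pattern. There are only two $X$-edges, so three cases remain.
\begin{itemize}
\item There is no cycle. The rank is $4$ for four labels and $5$ for six labels. The sum over $l$ is $O(n^{-1})$ and $O(n^{-3/2})$, respectively.
\item There is one cycle. Then $s\le4$ and the rank is $4$, so the sum is $O(n^{-1})$.
\item There are two cycles. Then $s\le4$, the rank is $3$, and both cycles are double edges. A double edge forces $\mu_j=\mu_{j'}$ for two different strings. The sum is at most $C\sum_{l<n/2}n^{-3/2}(n-2l)^{-1/2}=O(n^{-1})$.
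\end{itemize}
Each case is within the bound \eqref{eq:claim}, which completes the proof of (a).

\subsection{Proof of part (b)}
Let $\mathcal Z$ be the set of strings of length $n-4$ whose walk $D$ stays nonnegative. By the ballot estimate and \eqref{eq:W2}, $|\mathcal Z|\ge c|\mathcal U_n|$. For $\bm z\in\mathcal Z$, both $10\bm z00$ and $01\bm z00$ belong to $\mathcal U_n$. Suppose $\bm z\ne\bm z'$ in $\mathcal Z$ have equal weight. The running weights of $10\bm z00$ and $01\bm z'00$ differ at level $1$, agree at level $2$, and differ again later. So a multiset containing both violates condition (ii).

Let $\pi(\omega)=|\{\bm z\in\mathcal Z\mid\wt(\bm z)=\omega\}|/|\mathcal U_n|$ and $\theta=\sum_\omega\pi(\omega)^2$. Given the walk of $\bm z$, each nonzero step contributes $1$ to the weight, each zero step contributes $0$ or $2$ independently with equal probability, and the middle bit, if any, is uniform. Thus the weight of a uniform element of $\mathcal Z$ has variance at most $n$. The Chebyshev and Cauchy--Schwarz inequalities give $\theta\ge c/\sqrt n$. Also $\max\pi\le C/\sqrt n$ by \eqref{eq:W4}.

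Put $h'=\lfloor\min\{h,n\}/2\rfloor$. Let $Z$ count the pairs $i\le h'<j\le2h'$ such that $\bm t_i=10\bm z00$ and $\bm t_j=01\bm z'00$ with $\bm z,\bm z'\in\mathcal Z$ of equal weight. Its mean is $h'^2\theta$, and its variance is at most $h'^2\theta(1+2h'\max\pi)$. Therefore,
\[
\mathbb P_{\mathcal U}(Z=0)\le C\sqrt n/h'^2+C/h'=o(1).
\]
The probability that some counted pair has $\bm z=\bm z'$ is at most $n^2/|\mathcal U_n|=o(1)$. Hence condition (ii) fails with probability tending to $1$. \hfill$\square$

\end{document}
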